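\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bw}{b_{\rm weak}}
\newcommand{\bt}{b_{\rm tree}}
\newcommand{\dc}{d_{\rm cons}}
\newcommand{\done}{\hfill$\blacksquare$}

\title{\bf Critical Attention Levels for Divergence and Consensus\\
over Signed Random Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the attention thresholds in the relative-state-reversion model of Shi,
Proutiere, Johansson, Baras and Johansson. In this model $n$ nodes interact at
random over a prescribed sequence of signed digraphs. They are attracted along
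positive arcs with weight $\alpha$ and attention probability $b$, and repelled
along negative arcs with weight $\beta$ and attention probability $d$. Let
$\alpha=a/n$ with $0<a<1$, and keep the other parameters fixed. If the negative
arcs contain a spanning tree in every window of $K$ slots, we find the worst-case
growth rate exactly, and the level of $b$ below which divergence is guaranteed
stays bounded away from zero as $n$ grows. If they are only weakly connected,
this level tends to zero for every $\beta$, and it is $\Theta(\log n/n)$ for
$\beta<2$. The previous guarantee was exponentially small. Our examples select
arcs with probability equal or close to one. For independent arcs of a fixed
probability, we obtain the sharp order $\log(1+\beta n)/n$ when
$\alpha\le\beta\le n^{-1/2}$. Finally, if the positive arcs contain a spanning
tree in every window, the level of $d$ below which consensus is guaranteed is
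$K^{-1}n^{-n}\prod_{j=1}^{n-2}(1-b\alpha j)^{K-1}$ up to a factor $e^{O(n)}$,
uniformly in $K$.
\end{abstract}

{\bf Keywords.} Signed networks, Random graphs, Consensus dynamics, Lyapunov
exponents

\section{Introduction}

\subsection{Motivation}

Signed graphs describe networks in which some agents cooperate and others oppose
each other. Two rules for a negative arc are in common use \cite{survey}. A node
may move toward the opposite of its neighbor's state \cite{altafini}, or it may
move away from that state \cite{jsac,beliefs}. Under the second rule, attraction
and repulsion compete however small the weights are. The outcome then depends on
how often the nodes attend to each.

Shi, Proutiere, Johansson, Baras and Johansson \cite{source} studied this
competition in an environment that changes arbitrarily over time, and proved that
two thresholds exist. If the negative arcs are jointly weakly connected, arcs are
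selected independently, and $\alpha<1/(2(n-1))$, then the states drift apart
whenever the positive attention $b$ is below some $b_\star>0$
\cite[Theorem~6]{source}. If the positive arcs jointly contain a spanning tree
and $\alpha<1/(n-1)$, then the states come together whenever the negative
attention $d$ is below some $d_\star>0$ \cite[Theorem~5]{source}. The journal
version \cite{journal} has the same two statements.

Both proofs wait for one favorable pattern of interactions, so the thresholds
they give are very small. For divergence, the probability of the pattern contains
a factor $(1-p^\ast)^{(n-2)L_0}$, where $p^\ast$ bounds the arc probabilities and
$L_0$ has order $\log n$. This gives $b_\star=e^{-\Omega(n\log n)}$. The
consensus condition requires $d\le\alpha^{(2n-3)K}$, where $K$ is the length of
the connectivity window. We know of no later estimate of either threshold for
this model. In this paper we ask how much of this smallness is forced by the
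changing environment.

\subsection{Contribution}

We define each threshold as a worst case over environments and bound it from both
sides. In the following summary $\alpha=a/n$ with $a\in(0,1)$, and the other
parameters are fixed unless stated otherwise.

For divergence, the kind of connectivity decides the answer. If the negative arcs
jointly contain a spanning tree, the threshold has a closed form and is bounded
below independently of $n$ (Theorem~\ref{thm:tree}). Under the weak connectivity
assumed in \cite{source}, it is at least of order $\log n/n$
(Theorem~\ref{thm:weak}). Neither bound needs independence between arcs. Both
hold for all $\alpha<1/n$, and both fail at $\alpha=1/n$ when $K\ge2$.

Our main construction shows that $\log n/n$ cannot be improved when $\beta<2$
(Theorem~\ref{thm:upper}). One node at a time is repelled by all the others, and
this role rotates through the network. A positive attention of order $\log n/n$
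then produces consensus, even if the negative graph is weakly connected in every
slot. For $\beta\ge2$ we show that the threshold is $O(1/\log n)$. These examples
use arc probabilities equal or close to one. We also treat independent arcs of a
fixed probability, where our bounds match in order for
$\alpha\le\beta\le n^{-1/2}$ (Theorem~\ref{thm:indep}). For $\beta\le1-a$ we give
an example in which no arc changes sign (Proposition~\ref{prop:sign}).

For consensus, exponential smallness is unavoidable. We determine the threshold
up to a factor $e^{O(n)}$, uniformly in $K$, and the example has a single
negative arc (Theorem~\ref{thm:cons}).

Several of our tools are known. We use the matrix-forest theorem \cite{forest}
and the relation between the Laplacians of a digraph and of its complement
\cite{spectra}. The principle that mixing directions can stabilize a
volume-contracting system appears in \cite{acw}. Rotating undirected stars were
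used to slow down random walks in \cite{avin}, and to slow down averaging in
\cite{degree}, where the result is credited to Cao, Spielman and Morse. For
signed Laplacians, it was shown in \cite{fontan} that switching can destroy
stability. In our examples switching creates it.

Theorem~\ref{thm:cons} is closest to work on unsigned consensus. That work
includes exponentially slow examples \cite{speed}, tight rates along a fixed
spanning tree \cite{angeli}, and a contraction bound of the form
$\alpha^{(n-1)K}$ for a fixed root \cite{nowak}. Our proof makes quantitative the
fact that a product of $n-1$ rooted graphs is nonsplit \cite{nonsplit}. Our
example is a periodic version of the path with all backward arcs, which is known
for its factorially slow random walk \cite{aksoy}.

\subsection{Paper Organization}

Section 2 recalls the model and defines the thresholds. Sections 3 and 4 treat
divergence and consensus, each with statements first and proofs afterwards.
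Section 5 lists the questions that remain.

\subsection*{Graph Theory and Notation}

Digraphs are simple and have node set $\cV=\{1,\dots,n\}$, with $n\ge3$. An arc
$(j,i)$ lets $j$ influence $i$. A digraph has a {\it spanning tree} if some node,
called a root, has a directed path to every other node. It is {\it weakly
connected} if it is connected once directions are ignored. A {\it forest} is an
arc set with no directed cycle in which each node has at most one incoming arc.

Weights $w(j,i)\ge0$ define a Laplacian $L$ by
$(Lx)_i=\sum_{j\neq i}w(j,i)(x_i-x_j)$. We write $L(F)$ when the weights are the
indicator of an arc set $F$. The mean of the coordinates of $x$ is $\bar x$. The
Laplacian $L_v$ of the set of all arcs into $v$ satisfies
$L_vx=n(x_v-\bar x)e_v$. The range $\cH(x)=\max_ix_i-\min_ix_i$ is a norm on the
quotient space $Q=\R^n/\R\one$. The operator norm induced by the maximum norm is
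$\|\cdot\|_\infty$.

\section{Network Model and Critical Attentions}

\subsection{Environment and Node Updates}

We follow \cite{source}. An {\it environment} is a deterministic sequence of
signed digraphs $\mathcal G_t=(\cV,\mathcal E_t)$, $t\ge0$. An arc has one sign
in a given slot, but its sign may differ between slots. In slot $t$ a random set
$E_t\subseteq\mathcal E_t$ is selected, with positive and negative parts $E_t^+$
and $E_t^-$. The sets $E_0,E_1,\dots$ are independent. A {\it network} is an
environment together with the laws of these sets. We speak of {\it full
selection} if $E_t=\mathcal E_t$ for all $t$.

The attention variables $B_t$ and $D_t$ are Bernoulli with means $b,d\in(0,1)$.
They are mutually independent, and independent of the selected arcs. For weights
$\alpha,\beta>0$, the relative-state-reversion model is
\begin{equation}\label{eq:model}
s(t+1)=W_ts(t),\qquad W_t=I-\alpha B_tL(E_t^+)+\beta D_tL(E_t^-).
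\end{equation}
Since $W_t\one=\one$, each $W_t$ acts on $Q$. We write $\cH(t)=\cH(s(t))$.

\subsection{Assumptions and Thresholds}

Fix $p_\ast\in(0,1)$ and an integer $K\ge1$. A {\it window} is a set of $K$
consecutive slots.

\medskip
\noindent{\bf A1.} Each arc of $\mathcal E_t$ belongs to $E_t$ with probability
at least $p_\ast$.

\noindent{\bf A2.} In every window, the union of the negative arcs of the
environment is weakly connected.

\noindent{\bf A3.} In every window, the union of the negative arcs of the
environment has a spanning tree.

\noindent{\bf A4.} In every window, the union of the positive arcs of the
environment has a spanning tree.

\noindent{\bf A5.} Arcs are selected independently, with probabilities bounded by
some $p^\ast<1$.

\medskip
Our A1, A2, A4 and A5 are called A1, A8, A7 and A6 in \cite{source}. The number
$p^\ast$ may depend on the network, and hence on $n$.

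\begin{defn}
A network {\em diverges} if, for Lebesgue-almost every $s(0)$, we have
$\cH(t)\to\infty$ almost surely. It {\em reaches consensus} if, for every $s(0)$,
we have $\cH(t)\to0$ almost surely.
\end{defn}

The second property is called weak consensus in \cite{source}.

\begin{defn}
With the other parameters given, $\bw$ is the infimum of those $b$ for which some
network satisfying A1 and A2 does not diverge. We define $\bt$ in the same way,
with A3 in place of A2. Likewise, $\dc$ is the infimum of those $d$ for which
some network satisfying A1 and A4 does not reach consensus. An infimum over the
empty set is taken to be $1$.
\end{defn}

\section{The Critical Attention for Divergence}

\subsection{Main Results}

For $\alpha<1/n$ we write
\[
a=\alpha n,\qquad \ell=-\log(1-a).
\]
We begin with spanning trees, where the worst case can be computed exactly. Let
$B,D,\xi$ be independent Bernoulli variables with means $b,d,p_\ast$, and put
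\[
\Lambda(b)=-b\ell+\frac1K\,\E\log\Big(1+\frac{\alpha B+\beta D\xi}{1-aB}\Big).
\]
This function is affine in $b\in[0,1]$, and
$\Lambda(0)=dp_\ast\log(1+\beta)/K$.

\begin{thm}\label{thm:tree}
Let $\alpha<1/n$. Under A1 and A3, for almost every $s(0)$,
\[
\liminf_{t\to\infty}\frac1t\log\cH(t)\ge\Lambda(b)\quad\text{almost surely}.
\]
For some network satisfying A1 and A3, the limit exists and equals $\Lambda(b)$
almost surely whenever $\cH(0)>0$. Hence
$\bt=\Lambda(0)/(\Lambda(0)-\Lambda(1))$ if $\Lambda(1)<0$, and $\bt=1$
otherwise. The threshold is the same if A5 is also imposed.
\end{thm}

Since $\Lambda(b)\ge\Lambda(0)-b\ell$, we get
$\bt\ge\min\{1,dp_\ast\log(1+\beta)/(K\ell)\}$. For fixed $a$ this bound does not
involve $n$. Weak connectivity gives a smaller bound.

\begin{thm}\label{thm:weak}
Let $\alpha<1/n$. Under A1 and A2, for almost every $s(0)$,
\[
\liminf_{t\to\infty}\frac1t\log\cH(t)\ge
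-b\ell+\frac{dp_\ast\log(1+\beta(n-1))}{K(n-1)}\quad\text{almost surely}.
\]
In particular,
$\bw\ge\min\big\{1,\ dp_\ast\log(1+\beta(n-1))/(K\ell(n-1))\big\}$.
\end{thm}

Our main result is that this loss is real.

\begin{thm}\label{thm:upper}
Fix $a,d,p_\ast\in(0,1)$, $\beta>0$ and $K\ge1$. Let $\alpha=a/n$ and
$n\to\infty$.
\begin{itemize}
\item[(i)] If $\beta<2$, then
\[
(dp_\ast-o(1))\,\frac{\log n}{K\ell n}\ \le\ \bw\ \le\
(1+o(1))\,\frac{\log n}{K\ell n}.
\]
\item[(ii)] If $\beta\ge2$, then $\bw=O(1/\log n)$.
\end{itemize}
Both statements remain true if A5 is also imposed, with $p^\ast$ allowed to
depend on $n$.
\end{thm}

Part (i) uses the following environment, which we call the {\it rotating star}.
In slot $kK$, the node $v=1+(k\bmod n)$ is the {\it center}. All arcs into $v$
are negative, and all other ordered pairs are positive arcs. In the remaining
slots all ordered pairs are positive arcs. This environment satisfies A2.

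A center that stayed in place would have its distance from the mean multiplied by
about $\beta n$ at each negative update. Under rotation each node is exposed to
this factor only once in $Kn$ slots. We must show that the large values so
created do not reinforce each other, although every later center is repelled by
all of them.

Random selection of individual arcs disturbs this mechanism. The next theorem
bounds the disturbance.

\begin{thm}\label{thm:indep}
For $a,p_\ast\in(0,1)$ there is a constant $C=C(a,p_\ast)$ with the following
property. Let $n\ge C$, $\alpha=a/n$ and $\alpha\le\beta\le1-a-\alpha$. Select
the arcs of the rotating star independently with probability $p\in[p_\ast,1]$. If
\[
b\ge C\Big(\frac{\log(1+\beta n)}{Kn}+(1-p)\beta^2\Big),
\]
then $\E\,\cH(t)^2\to0$ exponentially, and the network reaches consensus.
\end{thm}

Suppose that $a,d,K$ and $p$ are fixed and $\alpha\le\beta\le n^{-1/2}$. Then
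Theorems~\ref{thm:weak} and~\ref{thm:indep} show that the threshold for
independent arcs of probability $p$ has order $\log(1+\beta n)/n$. For instance,
with $p=1/2$ and $\beta=n^{-1/2}$, it has order $\log n/n$ under A2, and order at
least $n^{-1/2}$ under A3.

The effect does not require arcs to change sign.

\begin{prop}\label{prop:sign}
Let $\alpha<1/n$, $\beta\le1-\alpha n$ and $m=\lfloor(n-1)/2\rfloor$. There is a
network with full selection, satisfying A2 with $K=1$, in which no arc ever
changes sign and which reaches consensus whenever
\[
b>\frac{2+\log(1+2n)}{\alpha m^2}.
\]
\end{prop}

For $\alpha=a/n$ the right-hand side is $(4+o(1))\log n/(an)$. Finally, the
restriction on $\alpha$ cannot be relaxed to $\alpha\le1/n$.

\begin{prop}\label{prop:alpha}
If $\alpha=1/n$ and $K\ge2$, then $\bt=\bw=0$, even if A5 is also imposed.
\end{prop}

\subsection{Supporting Lemmas}

In this subsection $\alpha<1/n$, except in Lemma~\ref{lem:ae}. The first lemma
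writes each update as a uniform contraction times a purely repulsive step.

\begin{lem}\label{lem:comp}
Let $c_t=1-aB_t$. As maps on $Q$, we have $W_t=c_t(I+\mathcal L_t)$, where
$\mathcal L_t$ is the Laplacian that gives each ordered pair $e$ of distinct
nodes the weight
\[
w_t(e)=\frac{\alpha B_t\,1\{e\notin E_t^+\}+\beta D_t\,1\{e\in E_t^-\}}{c_t}\ge0 .
\]
\end{lem}

\noindent{\it Proof.} Let $F$ be the set of ordered pairs outside $E_t^+$. Then
$L(E_t^+)+L(F)=nI-\one\one^T$, which acts on $Q$ as $nI$. Substitute this into
\eqref{eq:model}. \done

\begin{lem}\label{lem:forest}
Let $L$ be a Laplacian with weights $w\ge0$. Then $I+L$ has the same determinant
on $Q$ as on $\R^n$. Moreover, for every forest $F$,
\[
\det(I+L)\ge\prod_{e\in F}(1+w(e)),\qquad\text{and}\qquad
\det(I+L)\ge1+\sum_ew(e).
\]
\end{lem}

\noindent{\it Proof.} The first claim holds because $(I+L)\one=\one$. The
matrix-forest theorem \cite{forest} states that
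$\det(I+L)=\sum_{F'}\prod_{e\in F'}w(e)$, where $F'$ ranges over all forests,
including the empty one. For the first inequality keep the subsets of $F$. For
the second keep the forests with at most one arc. \done

\medskip
Identify $Q$ with the Euclidean space $\one^\perp$. Let
$\Phi_t=W_{t-1}\cdots W_0$ act on $Q$, and let $\|\Phi_t\|$ be its operator norm.

\begin{lem}\label{lem:ae}
Suppose that $\liminf t^{-1}\log\|\Phi_t\|\ge\lambda$ almost surely. Then for
almost every $s(0)$ we have $\liminf t^{-1}\log\cH(t)\ge\lambda$ almost surely.
\end{lem}

\noindent{\it Proof.} Fix a sample path, and let $u_t$ be a top right singular
vector of $\Phi_t$ of unit length. Then
$|\Phi_tx|\ge\|\Phi_t\|\,|\langle u_t,x\rangle|$. Within any ball, the set of $x$
with $|\langle u_t,x\rangle|\le t^{-2}$ has measure $O(t^{-2})$. By the
Borel--Cantelli lemma, almost every $x$ satisfies
$|\Phi_tx|\ge t^{-2}\|\Phi_t\|$ for all large $t$. Fubini's theorem and the
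equivalence of norms on $Q$ complete the proof. \done

\begin{lem}\label{lem:vol}
Suppose that the sum of $\E\log\det(I+\mathcal L_t)$ over each window is at least
$\nu$. Then for almost every $s(0)$,
\[
\liminf_{t\to\infty}\frac1t\log\cH(t)\ge-b\ell+\frac{\nu}{K(n-1)}
\quad\text{almost surely}.
\]
\end{lem}

\noindent{\it Proof.} On $Q$ we have
$\log\det W_t=(n-1)\log c_t+\log\det(I+\mathcal L_t)$, and $\E\log c_t=-b\ell$.
The variables $\log\det W_t$ are independent and uniformly bounded. The strong
law of large numbers therefore gives
$\liminf t^{-1}\log\det\Phi_t\ge-(n-1)b\ell+\nu/K$. Now use
$\|\Phi_t\|^{n-1}\ge\det\Phi_t$ and Lemma~\ref{lem:ae}. \done

\begin{lem}\label{lem:period}
Suppose that the network has period $T$, and let
$M=(I+\mathcal L_{T-1})\cdots(I+\mathcal L_0)$. Then for every $s(0)$,
\begin{equation}\label{eq:period}
\limsup_{t\to\infty}\frac1t\log\cH(t)\le-b\ell+\frac1T\,\E\log\|M\|_\infty
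\quad\text{almost surely}.
\end{equation}
Suppose further that arcs are selected independently, that A1 holds, and that the
right-hand side is negative. Then some network with the same environment
satisfies A1 and A5 and reaches consensus.
\end{lem}

\noindent{\it Proof.} We have $M\one=\one$ and
$\cH(x)=2\min_c\|x-c\one\|_\infty$. Hence $\cH(Mx)\le\|M\|_\infty\cH(x)$. The
products over successive periods are i.i.d., and an incomplete period contributes
a bounded factor. So \eqref{eq:period} follows from Lemma~\ref{lem:comp} and the
strong law.

Under independent selection, $\E\log\|M\|_\infty$ is a polynomial in the
selection probabilities. The right-hand side of \eqref{eq:period} thus stays
negative when the probabilities equal to one are lowered slightly. \done

\subsection{Proofs of the Main Results}

\subsubsection*{Proof of Theorem \ref{thm:tree}}

Let $\varphi$ be the expectation in the definition of $\Lambda(b)$. In a given
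window, choose a spanning tree of negative arcs. Assign each of its $n-1$ arcs to
one slot of the window in which it is negative. The arcs assigned to one slot
form a forest.

If $e$ is assigned to slot $t$, then $e\notin E_t^+$ always, and $e\in E_t^-$
with probability at least $p_\ast$. Therefore $\E\log(1+w_t(e))\ge\varphi$. By
Lemma~\ref{lem:forest}, we may take $\nu=(n-1)\varphi$ in Lemma~\ref{lem:vol}.
This proves the lower bound.

For equality, make the arcs $(1,i)$, $i\ne1$, negative in the slots divisible by
$K$, and select them there independently with probability $p_\ast$. In every
other case, let each ordered pair be a positive arc that is always selected. By
Lemma~\ref{lem:comp}, slot $t$ multiplies $s_i-s_1$ by $c_t(1+w_t(1,i))$, and
$w_t=0$ unless $K$ divides $t$. By the strong law, each nonzero difference
$s_i-s_1$ has exponent $\Lambda(b)$. The formula for $\bt$ follows because
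$\Lambda$ is affine and $\Lambda(0)>0$.

To impose A5, regard this network as having period $T$, a large multiple of $K$.
Then $\|M\|_\infty\le2\max_i\prod_{t<T}(1+w_t(1,i))$. By the strong law and
bounded convergence, $\limsup_{T}T^{-1}\E\log\|M\|_\infty\le\varphi/K$. So the
last part of Lemma~\ref{lem:period} applies whenever $\Lambda(b)<0$. \done

\subsubsection*{Proof of Theorem \ref{thm:weak}}

A weakly connected digraph has at least $n-1$ arcs. In a given window, choose
$n-1$ distinct negative arcs, and assign each to one slot in which it is
negative. Let $N_t\le n-1$ count the arcs assigned to slot $t$ that are selected
in that slot. By Lemma~\ref{lem:forest} and the concavity of the logarithm,
\[
\log\det(I+\mathcal L_t)\ge D_t\log(1+\beta N_t)
\ge D_t\,\frac{N_t}{n-1}\,\log(1+\beta(n-1)).
\]
Over the window, $\sum_t\E N_t\ge p_\ast(n-1)$. Apply Lemma~\ref{lem:vol} with
$\nu=dp_\ast\log(1+\beta(n-1))$. \done

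\subsubsection*{Proof of Theorem \ref{thm:upper}}

The lower bound in (i) is Theorem~\ref{thm:weak}. For each upper bound we give a
periodic network with full selection for which the right-hand side of
\eqref{eq:period} is negative. Lemma~\ref{lem:period} then also gives the
statement about A5.

To bound $\|M\|_\infty$, we apply the factors $I+\mathcal L_t$ in turn to an
arbitrary $x$ with $\|x\|_\infty\le1$. All weights $w_t(e)$ are at most
$\Gamma=(1+\beta)/(1-a)$.

\medskip
\noindent(i) Take the rotating star, so that $T=Kn$. In slot $kK$ we have
$\mathcal L_t=\gamma_kL_v$, where $v$ is the center and
$\gamma_k=(\alpha B_t+\beta D_t)/c_t$. In the other slots $\mathcal L_t=0$. Each
coordinate is therefore changed once per period, and until then it is at most one
in absolute value.

Let $\mu_k$ be the mean of the coordinates before slot $kK$. That slot has the
effect
\begin{equation}\label{eq:star}
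x_v\leftarrow x_v+\gamma_kn(x_v-\mu_k),\qquad
\mu_{k+1}=(1-\gamma_k)\mu_k+\gamma_kx_v ,
\end{equation}
where both right-hand sides use the old value of $x_v$. Thus the large new
coordinates affect later centers only through the mean, and the recursion for the
mean contains no factor $n$. Define
\[
m_0=1,\qquad m_{k+1}=|1-\gamma_k|\,m_k+\Gamma .
\]
Then $|\mu_k|\le m_k$ and $m_k\ge1$. Hence \eqref{eq:star} gives
$\|M\|_\infty\le3\Gamma n\max_{k<n}m_k$.

Fix $q\ge1$. We have
\[
\E|1-\gamma_k|^q\le1-d+d|1-\beta|^q+b\,\Gamma^q .
\]
Since $0<\beta<2$, there are $b_0>0$ and $\rho<1$, independent of $n$, such that
this is at most $\rho^q$ for $b\le b_0$. The variables $\gamma_k$ and $m_k$ are
independent. So Minkowski's inequality and induction give
$(\E m_k^q)^{1/q}\le\Gamma/(1-\rho)$. By Jensen's inequality,
\[
\E\log\max_{k<n}m_k\le\frac1q\log\sum_{k<n}\E m_k^q\le\frac{\log n}{q}+O(1).
\]
Thus $\E\log\|M\|_\infty\le(1+1/q)\log n+O(1)$. Choose
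$b=(1+2/q)\log n/(K\ell n)$. For large $n$ we have $b\le b_0$, and the right-hand
side of \eqref{eq:period} is negative. As $q$ is arbitrary, (i) follows.

\medskip
\noindent(ii) Now $|1-\beta|\ge1$, so negative updates no longer damp the mean.
We add a device that occasionally cancels the mean almost completely. Implied
constants below depend only on $a$ and $\beta$. Put
\[
\eta=\frac{\alpha}{1-a},\qquad r=\lceil\eta^{-1/2}\rceil,\qquad
N=\Big\lfloor\frac{(\beta-1)(1-(r+1)\eta)}{\beta\eta}\Big\rfloor .
\]
For large $n$ we have $(r+1)\eta<1$ and $0\le N\le1/\eta\le r^2$.

Choose $J=\lfloor n/(2r+2)\rfloor$ disjoint groups of nodes, each of the form
$\{v,v',h_1,\dots,h_r,u_1,\dots,u_r\}$. The groups take turns, with two slots per
turn, so $T=2J=\Theta(\sqrt n)$. A turn is as follows.
\begin{itemize}
\item In the first slot, all arcs into $v$ are negative, and the nodes $h_i$ have
no incoming arcs.
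\item In the second slot, all arcs into $v'$ are negative, and so are $N$ of the
pairs $(h_i,u_j)$.
\end{itemize}
In each slot all other ordered pairs are positive arcs. Assumption A2 holds with
$K=1$, and hence with every $K$.

Again each coordinate changes at most once per period. Consider one turn, and let
$S$ be the sum of all coordinates before it. Let $\gamma$ and $\gamma'$ be the
weights $w_t$ of the negative arcs in its two slots. Let $B$ be the positive
attention in the first slot, so that the absent arcs have weight $\eta B$. After
the first slot,
\[
x_v=-\gamma S+O(n),\qquad x_{h_i}=-\eta BS+O(1),
\]
and the sum is $S'=(1-\gamma-r\eta B)S+O(n)$. The second slot adds
$-\gamma'S'+O(n)$ to $x_{v'}$. It adds a total of $\gamma'N\eta BS+O(n)$ to the
coordinates $x_{u_j}$. After the turn, every coordinate in the group is
$O(n+|S|)$, and the sum of all coordinates is
\[
fS+O(n),\qquad\text{where}\quad
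f=(1-\gamma')(1-\gamma-r\eta B)+\gamma'N\eta B .
\]

There is a constant $C_0\ge1$ such that $|f|\le C_0$ always. With probability
$\pi=b(1-b)d(1-d)$, the pair $(B_t,D_t)$ is $(1,0)$ in the first slot and $(0,1)$
in the second. In that case $\gamma=\eta$ and $\gamma'=\beta$, and the choice of
$N$ gives $|f|\le\beta\eta\le n^{-1/2}$ for large $n$. Put $\theta=1/\log n$.
For large $n$,
\[
\E|f|^\theta\le(1-\pi)C_0^\theta+\pi e^{-1/2}\le1+2\theta\log C_0-\pi/3 .
\]
This is at most one if $b=C_1/\log n$ with $C_1=C_1(a,\beta,d)$ large enough.

Let $f_k$ be the multiplier of turn $k$, and define $m_0=1$ and
$m_{k+1}=|f_k|m_k+1$. Then $\|M\|_\infty=O(n\max_{k\le J}m_k)$. Since
$\theta\le1$, we have $\E m_{k+1}^\theta\le\E m_k^\theta+1$. Hence
\[
\E\log\max_{k\le J}m_k\le\frac1\theta\log\sum_{k\le J}\E m_k^\theta\le2\log^2n .
\]
The right-hand side of \eqref{eq:period} is at most
$-C_1\ell/\log n+O(n^{-1/2}\log^2n)$, which is negative for large $n$. \done

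\subsubsection*{Proof of Theorem \ref{thm:indep}}

We use a quadratic Lyapunov function in which the weight of a node rises as its
turn approaches.

Define $x(0)=s(0)$ and $x(t+1)=W_tx(t)-apB_t\,\bar x(t)\one$. Then $x(t)$ and
$s(t)$ are equal in $Q$. Fix a slot $t$ and condition on $x=x(t)$, $B_t$ and
$D_t$. If the slot has center $v$, then
\[
x(t+1)=y+\zeta,\qquad y=cx+gn(x_v-\bar x)e_v,
\]
where $c=1-apB_t$ and $g=p(\alpha B_t+\beta D_t)$. If the slot has no center, the
same holds with $y=cx$, and the terms for the center are omitted below. The
coordinates $\zeta_i$ are independent and have mean zero. With $\sigma=1-p$,
\begin{equation}\label{eq:var}
\operatorname{Var}\zeta_i=p(1-p)\,h_i^2\sum_j(x_i-x_j)^2
\le2\sigma h_i^2\Big(nx_i^2+\sum_jx_j^2\Big),
\end{equation}
where $h_i=\beta D_t$ for the center and $h_i=\alpha B_t$ for every other node.

Put
\[
u=\alpha+\beta,\qquad\theta=\frac{apb}{4},\qquad
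\Omega=\frac{2+12u^2n^2}{1-a}.
\]
The hypotheses give $g\le u\le1-a\le c\le1$ and $u\le2\beta$. Since
$\beta n\ge a$, we have $\log\Omega\le C'\log(1+\beta n)$ with $C'=C'(a)$. So for
$C$ large enough, the assumption on $b$ implies $\theta(Kn-1)\ge\log\Omega$.

Let $\tau_i(t)\in\{0,\dots,Kn-1\}$ be the number of slots from $t$ until $i$ is
next the center. Define
\[
\omega_i(t)=\max\{1,\Omega e^{-\theta\tau_i(t)}\},\qquad
V_t(x)=\sum_i\omega_i(t)x_i^2+4un^2\bar x^2,
\]
and write $V=V_t(x)\ge\sum_jx_j^2$. From $t$ to $t+1$, the weight of the center
falls from $\Omega$ to $1$. Every other weight grows by a factor of at most
$e^\theta\le2$. The numbers $\tau_i(t)$ are distinct, so
$\sum_i\omega_i(t)\le n+2\Omega/\theta$.

The conditional expectation of $V_{t+1}(x(t+1))$ equals
\begin{equation}\label{eq:split}
V_{t+1}(y)+\sum_i\big(\omega_i(t+1)+4u\big)\operatorname{Var}\zeta_i .
\end{equation}
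We have $\bar y=(c-g)\bar x+gx_v$, with nonnegative coefficients whose sum is at
most one. Therefore
\[
\bar y^2\le(c-g)\bar x^2+gx_v^2,\qquad
y_v^2\le2x_v^2+4g^2n^2(x_v^2+\bar x^2).
\]
Since $g\le u$, these inequalities give
\[
y_v^2+4un^2\bar y^2\le(2+8u^2n^2)x_v^2+4cun^2\bar x^2 .
\]
By \eqref{eq:var}, the center's term in the sum in \eqref{eq:split} is at most
\[
10\sigma\beta^2(nx_v^2+V)\le4u^2n^2x_v^2+10\sigma\beta^2V .
\]
The two coefficients of $x_v^2$ add up to $(1-a)\Omega\le c\,\Omega$. So
$V_{t+1}(y)$ and the center's term together are at most
$(ce^\theta+10\sigma\beta^2)V$. The remaining terms of the sum are at most
\[
20\sigma\alpha^2B_t\sum_i\omega_i(t)(nx_i^2+V)
\le40\sigma\alpha^2B_t\Big(n+\frac\Omega\theta\Big)V .
\]

Now average over $B_t$, $D_t$ and $x$. Use $\E c=1-4\theta$, $b/\theta=4/(ap)$
and $\alpha^2\Omega\le50\beta^2/(1-a)$. For some $C''=C''(a,p_\ast)$ we get
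\[
\E V_{t+1}(x(t+1))\le
\Big((1-4\theta)e^\theta+\frac{40b}{n}+C''\sigma\beta^2\Big)\E V_t(x(t)).
\]
The first term in the bracket is at most $1-2\theta$, because $\theta\le1/4$. For
$C$ large enough, each of the other two terms is at most $\theta/2$. Hence
$\E V_t(x(t))\le(1-\theta)^tV_0(x(0))$. Finally, $\cH(t)^2\le2V_t(x(t))$. Thus
$\E\,\cH(t)^2$ decays exponentially. In particular it is summable, and so
$\cH(t)\to0$ almost surely. \done

\subsubsection*{Proof of Proposition \ref{prop:sign}}

Choose a node $h$, and split the other nodes into sets $U_1$ and $U_2$ of size at
least $m$. The positive arcs are all arcs between $U_1$ and $U_2$, in both
directions, and all arcs into $h$. Each set $U_i$ has its own center, which runs
cyclically through $U_i$, one node per slot. This center has negative arcs from
all other nodes of $U_i\cup\{h\}$. No arc changes sign, and the negative graph is
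weakly connected in every slot.

Fix $U\in\{U_1,U_2\}$ and let $N=|U|+1$. In the representation of
Lemma~\ref{lem:comp}, the coordinates in $U\cup\{h\}$ evolve on their own. Among
these $N$ nodes, the pairs that are not positive arcs are all pairs except those
into $h$. We now take means and the Laplacians $L_v$, $L_h$ within $U\cup\{h\}$.
Modulo constant vectors, the update is
\[
c\,(I+\gamma L_v-\gamma'L_h),\qquad
c=1-\alpha(n-N)B_t,\quad\gamma=\frac{\beta D_t}{c},\quad
\gamma'=\frac{\alpha B_t}{c},
\]
where $v$ is the center. The hypotheses give $\gamma\le1$ and $\gamma'N\le1$. The
matrix in parentheses acts by
\begin{gather*}
x_v\leftarrow x_v+\gamma N(x_v-\bar x),\qquad
x_h\leftarrow(1-\gamma'N)x_h+\gamma'N\bar x,\\
\bar x\leftarrow(1-\gamma)\bar x+\gamma x_v-\gamma'(x_h-\bar x).
\end{gather*}

Let $R$ be the largest of $|\bar x|$, $|x_h|$, and the values $|x_i|$ of the
nodes that have not yet been the center in the current cycle. In one slot $R$
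grows by a factor of at most $1+2/N$. Hence the product of these matrices over a
cycle of $N-1$ slots has norm at most $e^2(1+2N)$. As in Lemma~\ref{lem:period},
the range of the states on $U\cup\{h\}$ has exponent at most
\[
b\log(1-\alpha(n-N))+\frac{2+\log(1+2N)}{N-1}
\le-b\alpha m+\frac{2+\log(1+2n)}{m}<0 .
\]
The two sets $U_i\cup\{h\}$ share the node $h$, so $\cH(t)\to0$ almost surely.
\done

\subsubsection*{Proof of Proposition \ref{prop:alpha}}

Let all ordered pairs be positive arcs in even slots and negative arcs in odd
slots. Select them independently with probability $p_\ast$. Then A1, A2, A3 and
A5 hold. In each even slot, $W_t=\one\one^T/n$ with probability
$b\,p_\ast^{n(n-1)}>0$. So for every $b>0$, all states are equal after an almost
surely finite time. \done

\section{The Critical Attention for Consensus}

\subsection{Main Result}

In this section $\alpha<1/(n-1)$. Put
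\[
\Pi=\prod_{j=1}^{n-2}(1-b\alpha j)^{K-1},\qquad
\kappa=b\,p_\ast\alpha\,\big(1-\alpha(n-1)\big)^2 .
\]

\begin{thm}\label{thm:cons}
Let $\alpha<1/(n-1)$ and $\beta>0$. Then
\[
\min\Big\{1,\ \frac{\kappa^{n-1}}{4\beta(n-1)^2}\cdot\frac{\Pi}{K}\Big\}
\ \le\ \dc\ \le\
\frac{2^{n-1}\alpha}{(n-2)!\,\log(1+\beta)}\cdot\frac{\Pi}{K}.
\]
If $d$ exceeds the upper bound, then some network satisfying A1 and A4 diverges.
This network has full selection, a single negative arc, and no sign changes. In
particular, if $\alpha=a/n$, and $a,b,p_\ast\in(0,1)$ and $\beta$ are fixed, then
\[
\dc=e^{O(n)}\,n^{-n}\,\Pi/K\qquad\text{uniformly in }K\ge1 .
\]
\end{thm}

The ratio of the two expressions containing $\Pi/K$ does not depend on $K$. For
each fixed $n$, the theorem therefore gives the dependence on the window length
up to a constant factor. For $\alpha=a/n$ it gives
\[
\log\frac1{\dc}=n\log n+nK\int_0^1\log\frac1{1-aby}\,dy+O(n+K).
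\]
The condition in \cite{source} has $(2n-3)K\log n$ in the exponent. So the factor
$\log n$ multiplying $nK$ can be removed, but the exponential dependence on $nK$
cannot.

\subsection{Supporting Lemmas}

Let $P_t=I-\alpha B_tL(E_t^+)$, which is a stochastic matrix. Define a
substochastic matrix $R_t$, indexed by ordered pairs of distinct nodes, by
\[
R_t(ij,kl)=\E\big[(P_t)_{ik}(P_t)_{jl}\big].
\]

\begin{lem}\label{lem:meet}
Assume A1 and A4, and let $T=(n-1)K$. For every $t$, each row sum of
$R_{t+T-1}\cdots R_t$ is at most $1-\kappa^{n-1}\Pi$.
\end{lem}

\noindent{\it Proof.} Row $(i,j)$ describes two particles that start at $i$ and
$j$, read the slots in decreasing order, and are removed when they meet. We must
show that they meet with probability at least $\kappa^{n-1}\Pi$.

We maintain disjoint deterministic sets $A,A'$ and a number $\rho$ such that the
particles occupy each pair in $A\times A'$ with probability at least $\rho$.
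Initially $A=\{i\}$, $A'=\{j\}$ and $\rho=1$. Let $m=|A|+|A'|-2$. Call the next
slot {\it open} if one of its positive arcs enters $A$ from outside $A$, or
enters $A'$ from outside $A'$. Otherwise call it {\it closed}.

In a closed slot, any two nodes $k\in A$ and $l\in A'$ have at most $m$ incoming
positive arcs in total. So both particles stay with probability at least
$1-b\alpha m$. We keep the sets and multiply $\rho$ by this factor.

In an open slot, suppose that $(k',k)$ is a positive arc with $k\in A$ and
$k'\notin A$; the other case is symmetric. Every pair stays in place with
probability at least $(1-\alpha(n-1))^2\ge\kappa$. For each $l\in A'$, the pair
$(k,l)$ moves to $(k',l)$ with probability at least
$b\,p_\ast\alpha(1-\alpha(n-1))\ge\kappa$. If $k'\in A'$, the choice $l=k'$ shows
that the particles meet with probability at least $\kappa\rho$, and we stop.
Otherwise we add $k'$ to $A$ and multiply $\rho$ by $\kappa$.

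There cannot be $K$ consecutive closed slots. Indeed, a root for that window lies
outside at least one of the two sets, and a positive path from the root must
enter that set. Each open slot either stops the procedure or increases $m$, and
$m\le n-2$. So the procedure stops within $T$ slots. It uses at most $n-1$ open
slots, and at most $K-1$ closed slots for each value of $m$. Multiplying the
factors proves the lemma. \done

\medskip
For the upper bound we use the following {\it chain network}, with full
selection. The arcs $(i,j)$ with $i<j\le n-1$ are positive and always present.
The arc $(1,n)$ is negative and always present. The arcs $(j+1,j)$,
$1\le j\le n-1$, are positive and present only in the slots divisible by $K$.
They form a spanning tree with root $n$, so A4 holds.

\begin{lem}\label{lem:chain}
Start the chain network from $s(0)=e_n$. Then $s_1(t)\le\dots\le s_n(t)$ and
$\cH(t)>0$ for all $t$, and
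\[
\limsup_{k\to\infty}\E\,\frac{s_2(kK)-s_1(kK)}{\cH(kK)}
\le\frac{2^{n-2}\,\Pi}{(n-2)!}.
\]
\end{lem}

\noindent{\it Proof.} Let $g_j=s_{j+1}-s_j$. Let $\chi_t=1$ if $K$ divides $t$,
and $\chi_t=0$ otherwise. Suppose that the states are ordered at time $t$. For
$j\le n-2$, the update \eqref{eq:model} gives
\[
g_j(t+1)=\big(1-\alpha B_t(j+\chi_t)\big)g_j(t)+\alpha B_t\chi_t\,g_{j+1}(t).
\]
Also $g_{n-1}(t+1)\ge(1-\alpha)g_{n-1}(t)$. Since $\alpha(n-1)<1$, the order is
preserved. Moreover,
\begin{equation}\label{eq:H}
\cH(t+1)=(1+\beta D_t)\cH(t)-\alpha B_t\chi_t\,g_1(t)
\ge(1-\alpha B_t\chi_t)\cH(t).
\end{equation}

Let $r_j=g_j/\cH\in[0,1]$. We have $\alpha<1/2$ and
$1-\alpha(j+1)\le(1-\alpha)(1-\alpha j)$. Hence, for $j\le n-2$,
\[
r_j(t+1)\le(1-\alpha B_tj)\,r_j(t)+2\alpha B_t\chi_t\,r_{j+1}(t).
\]
Put $\rho_j=\limsup_k\E r_j(kK)$. Since $B_t$ is independent of $s(t)$, taking
expectations over one period gives
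\[
\rho_j\le(1-b\alpha j)^K\rho_j+2b\alpha(1-b\alpha j)^{K-1}\rho_{j+1}.
\]
As $1-(1-b\alpha j)^K\ge b\alpha j$, it follows that
$\rho_j\le(2/j)(1-b\alpha j)^{K-1}\rho_{j+1}$. Apply this for $j=1,\dots,n-2$,
and use $\rho_{n-1}\le1$. \done

\subsection{Proof of the Main Result}

\subsubsection*{Proof of Theorem \ref{thm:cons}}

{\it Lower bound.} Assume A1 and A4. Let $Z(t)$ be the vector with entries
$\E|s_i(t)-s_j(t)|$, $i\ne j$, and let $z(t)$ be its largest entry. We have
\[
(P_ts)_i-(P_ts)_j=\sum_{k\ne l}(P_t)_{ik}(P_t)_{jl}(s_k-s_l).
\]
The negative arcs add at most $2(n-1)$ further differences, each with coefficient
$\pm\beta D_t$. The variables of slot $t$ are independent of $s(t)$. So, entry by
entry,
\[
Z(t+1)\le R_tZ(t)+\varepsilon z(t)\one,\qquad\varepsilon=2\beta d(n-1).
\]
In particular $z(t+1)\le(1+\varepsilon)z(t)$. Let $T=(n-1)K$ and
$\delta=\kappa^{n-1}\Pi$. Iterating and applying Lemma~\ref{lem:meet} gives
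\[
z(t+T)\le\big((1+\varepsilon)^T-\delta\big)z(t).
\]
If $d\le\delta/(4\beta(n-1)^2K)$, then $\varepsilon T\le\delta/2$, and the factor
is at most $e^{\delta/2}-\delta<1$. Then $\E\,\cH(t)\le n^2z(t)$ is summable, and
the network reaches consensus.

\medskip
\noindent{\it Upper bound.} Take the chain network with $s(0)=e_n$. By
\eqref{eq:H} and $\alpha<1/2$,
\[
\log\cH(t+1)-\log\cH(t)\ge D_t\log(1+\beta)-2\alpha\chi_t\,r_1(t).
\]
Lemma~\ref{lem:chain} now gives
\[
\liminf_{t\to\infty}\frac1t\,\E\log\|\Phi_t\|\ \ge\
d\log(1+\beta)-\frac{2^{n-1}\alpha\,\Pi}{(n-2)!\,K}.
\]
This is positive when $d$ exceeds the stated upper bound.

The products of the $W_t$ over successive periods are bounded and i.i.d. By the
Furstenberg--Kesten theorem \cite{fk}, $(kK)^{-1}\log\|\Phi_{kK}\|$ converges
almost surely to the limit of its expectations. For $kK\le t\le(k+1)K$, the norm
$\|\Phi_t\|$ is at least a constant times $\|\Phi_{(k+1)K}\|$. Hence
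Lemma~\ref{lem:ae} applies with some $\lambda>0$, and the network diverges.

Finally, for $\alpha=a/n$, both $\kappa^{n-1}$ and $2^{n-1}\alpha/(n-2)!$ equal
$e^{O(n)}n^{-n}$. This proves the last statement. \done

\section{Conclusions}

The two attention thresholds of \cite{source} behave very differently when
$\alpha=a/n$ with $a<1$. The consensus threshold is exponentially small in $nK$,
and one negative arc is enough to make it so. The divergence threshold is at
least of order $\log n/n$. It is bounded away from zero if the negative arcs
jointly contain a spanning tree. Under weak connectivity and for $\beta<2$, the
rotating star brings it down to order $\log n/n$.

Three questions remain open. The constants in Theorem~\ref{thm:upper}(i) differ
by the factor $dp_\ast$. For $\beta\ge2$, we only know that the order of $\bw$
lies between $\log n/n$ and $1/\log n$. Finally, suppose that arcs are
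independent and that $\beta$ and $p^\ast<1$ both stay fixed as $n$ grows. We do
not know whether the threshold then tends to zero, or whether a term such as
$(1-p)\beta^2$ in Theorem~\ref{thm:indep} is necessary.

\end{document}
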